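\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\G}{\mathcal G}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Substituting Uniform Processes without Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Denker represented every strictly stationary $\mathbb R^d$-valued process $\X$ as the image, under the coordinatewise quantile map, of a process $\U$ with uniform one-dimensional marginals and the same mixing properties. We prove that this factor map can be made an isomorphism with a causal inverse while strong mixing is kept. If $\X$ is nonconstant and absolutely regular with rate $O(a(n))$, where $a(n)\downarrow0$ and $\inf a(2n)/a(n)>0$, then $\U$ can be chosen in this way and strongly mixing with rate $O(a(n))$. When $\X$ has finite entropy, no isomorphic $\U$ is absolutely regular. An example shows that strong mixing of $\X$, even at an exponential rate, is not a sufficient hypothesis.
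\end{abstract}

\section{Introduction}

Let $\X=(X_t)_{t\in\mathbb Z}$ be a strictly stationary sequence of random vectors $X_t=(X_t^{(1)},\dots,X_t^{(d)})$. Write $F_i$ for the distribution function of $X_0^{(i)}$, put $F_i^{-1}(u)=\inf\{x:F_i(x)\ge u\}$, and let $\pi$ apply $F^{-1}=(F_1^{-1},\dots,F_d^{-1})$ to each term of a sequence. Denker \cite{De} proved that $\X$ is the image under $\pi$ of a stationary process $\U$ with uniform one-dimensional marginals, which inherits the ergodic and mixing properties of $\X$ together with their rates. He used this to remove a continuity assumption from the invariance principles of \cite{BP} and \cite{PP}.

For continuous $F_i$ the map $\pi$ is an isomorphism. At the jumps of $F_i$, Denker's construction inserts independent uniform variables, as does the distributional transform of statistics (cf.\ \cite{Ru}; see \cite[Chapter 6]{Br} for the effect of independent variables on further mixing coefficients). As soon as there is a jump, $\U$ then has infinite entropy and cannot be recovered from $\X$. In this note we ask whether $\pi$ can be an isomorphism in spite of the jumps.

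Coding a process to achieve a given marginal is a classical subject (cf.\ \cite{Ki}), and for ergodicity, weak mixing and mixing our question is easy. The difficulty is strong mixing. For independent fair bits $X_t$ the obvious choice is $U_t=\sum_{j\ge0}2^{-j-1}X_{t-j}$, and this is the standard example of a process that is not strongly mixing \cite{An}. Infinitely many digits of $U_t$ have to be drawn from the remote past, and yet together they must be nearly independent of that past. We show that this can be arranged for every nonconstant absolutely regular process, and that polynomial and slower rates are kept up to a constant factor. We also show that in general the hypothesis cannot be weakened to strong mixing, and the conclusion cannot be strengthened to absolute regularity.

The idea of the construction is as follows. A binary function of $X_t$ drives infinitely many finite automata. Each input symbol permutes the states of an automaton, except that a rare marker word resets it. Thus every state is a function of the past, and the sequence of all states has no atoms. Across a gap of length $n$, the small automata forget the past because they are reset. The large ones are not reset, but their joint state is nearly uniform and walks on an expander. At most one automaton lies in between, and the symbols in the gap carry enough entropy to make its state uniform. The markers and permutations are chosen at random, once and for all, and almost every choice works.

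For independent input, spectral gaps have been used to obtain smooth stationary laws from finitely valued noise by Bourgain \cite{Bo} and by Lindenstrauss and Varj\'u \cite{LV}. These are the closest relatives of the construction that we know. Markers are a standard device of finitary coding \cite{KS}. Our estimates use the second moment argument of the leftover hash lemma \cite{ILL}, the exposure argument of Broder and Shamir \cite{BS}, and the strong convergence of random permutations, due to Bordenave and Collins \cite{BC}, in the quantitative form of \cite{CGTV}.

Unlike the randomized construction, ours does not reproduce the mixing coefficients exactly. Some loss is unavoidable, since finite entropy excludes superexponential rates. We do not know whether exponential rates can be kept. From an exponential rate of absolute regularity our theorem gives any prescribed polynomial rate.

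\section{The main results and an application}

Let $\mathcal A=\sigma(X_t:t\le0)$ and $\mathcal B=\sigma(X_t:t\ge n)$. The \emph{distance} of two probability measures is the supremum of their difference over measurable sets. The process $\X$ is strongly mixing, absolutely regular or uniformly mixing if, respectively, the following coefficient tends to $0$:
\begin{align*}
\alpha_\X(n)&=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal A,\ B\in\mathcal B\},\\
\beta_\X(n)&=\text{the distance of the joint law on $\mathcal A\otimes\mathcal B$ from the product law},\\
\varphi_\X(n)&=\sup\{|P(B|A)-P(B)|:A\in\mathcal A,\ P(A)>0,\ B\in\mathcal B\}.
\end{align*}
One has $\alpha\le\beta\le\varphi\le1$. The process is \emph{aperiodic} if almost no path is periodic. A mixing process with nonconstant $X_0$ is aperiodic. Entropy means Kolmogorov--Sinai entropy, with natural logarithms.

A \emph{lift} of $\X$ is a strictly stationary $]0,1[^d$-valued process $\U$ such that every $U_t^{(i)}$ is uniformly distributed and $X_t=F^{-1}(U_t)$ a.s. It is \emph{invertible} if $\U$ is a.s.\ a measurable function of $\X$, that is, if $\pi$ is an isomorphism. It is \emph{causal} if $U_t=\Phi(X_t,X_{t-1},\dots)$ for a measurable map $\Phi$. A causal lift is invertible and has the same past $\sigma$-fields as $\X$.

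A positive nonincreasing null sequence $a(n)$ is \emph{admissible} if $\inf_n a(2n)/a(n)>0$. Examples are $n^{-\gamma}$ and $(\log(n+1))^{-\gamma}$ for $\gamma>0$. An admissible sequence is bounded below by a multiple of a negative power of $n$. Every null sequence $b(n)\ge0$ has the admissible majorant $n^{-1}+\sup_m b(m)\min\{1,m/n\}$.

\begin{theorem}\label{main}
Let $\X$ be an aperiodic, strictly stationary $\mathbb R^d$-valued process and let $a(n)$ be admissible. Then $\X$ has a causal lift $\U$. In particular $\U$ has the entropy of $\X$, and it is ergodic, weakly mixing or mixing if $\X$ is. The causal lift can be chosen so that the following hold.
\begin{description}
\item[(a)] If $\beta_\X(n)=O(a(n))$, then $\alpha_\U(n)=O(a(n))$.
\item[(b)] If the law of $X_0$ is not purely atomic, then each of the coefficients $\alpha,\beta,\varphi$ which is $O(a(n))$ for $\X$ is $O(a(n))$ for $\U$.
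\end{description}
\end{theorem}

Hence every nonconstant absolutely regular process has a strongly mixing causal lift. The substance of the theorem is (a) for purely atomic laws; the other assertions are elementary. The second theorem shows that the two different coefficients in (a) are needed.

\begin{theorem}\label{sharp}
\begin{description}
\item[(a)] If $\X$ has finite entropy $h$, then every invertible lift satisfies $\beta_\U(n)=\varphi_\U(n)=1$ and $\alpha_\U(n)\ge\frac17e^{-nh/2}$ for all $n\ge1$.
\item[(b)] There is a nonconstant, strictly stationary, integer-valued process with $\alpha_\X(n)=O(2^{-n/6})$, every invertible lift of which satisfies $\alpha_\U(n)\ge\frac1{16}$ for all $n\ge1$.
\end{description}
\end{theorem}

We turn to the application. Put $R_\U(u,t)=\sum_{1\le j\le t}(\mathbb I_{\{U_j\le u\}}-P(U_0\le u))$, with the coordinatewise order, and define $R_\X$ likewise. Let $0<\epsilon\le\frac14$. The theorem of Philipp and Pinzur \cite{PP}, as recalled in \cite{De}, applies to stationary processes with a continuous distribution function and $\alpha(n)=O(n^{-4-d(1+\epsilon)})$, and yields the approximation below. With Theorem \ref{main} it gives:

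\begin{corollary}
Let $X_0$ be nonconstant and $\beta_\X(n)=O(n^{-4-d(1+\epsilon)})$. Then $\X$ has a causal lift whose empirical process can be realized, together with a Kiefer process $K$, so that for some $\lambda>0$
$$\sup_{t\le\tau}\sup_u|R_\U(u,t)-K(u,t)|=O(\sqrt\tau(\log\tau)^{-\lambda})\quad a.s.$$
\end{corollary}

Since $R_\X(x,t)=R_\U((F_1(x_1),\dots,F_d(x_d)),t)$, this contains an approximation of $R_\X$, which is known from \cite{De}. The new point is that the uniform sample is itself computed from the present and past observations.

\section{The proof of Theorem \ref{main}}

Intervals of time are intervals of integers, $[D]=\{1,\dots,D\}$, and $C$ denotes constants which may change from line to line.

\begin{lemma}\label{red}
Let $V_t=\Psi(X_t,X_{t-1},\dots)$ have a nonatomic law on a standard Borel space. Then there is a causal lift in which $U_t$ is a function of $(X_t,V_t)$.
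\end{lemma}

\begin{proof}
We may take $V_t$ real. Let $U_t^{(i)}$ be the value at $(X_t^{(i)},V_t)$ of
$$(x,v)\mapsto P(X_0^{(i)}<x)+P(X_0^{(i)}=x,\ V_0\le v).$$
Given $X_0^{(i)}=x$, the variable $U_0^{(i)}$ is uniform on $[F_i(x-),F_i(x)]$, which is a point unless $x$ is a jump. So $(X_0^{(i)},U_0^{(i)})$ has the law of $(F_i^{-1}(u),u)$ for uniform $u$.
\end{proof}

For the first assertion of the theorem take $V_t=(X_t,X_{t-1},\dots)$. Suppose that $P(V_0=v)>0$. By recurrence, almost every path with $V_0=v$ has $V_t=v$ for infinitely many $t>0$. Then $v$ is periodic, and so is the whole path, contrary to the hypothesis.

\begin{lemma}\label{rec}
Let $0\le b(n)=O(a(n))$. There are constants $C,n_0$ with the following property. If $u_j\ge0$ is nonincreasing, $u_{3j}\le u_j^2+b(j)$ for all $j$, and $u_{j_0}\le\frac18$ for some $j_0\ge n_0$, then $u_n\le Ca(n)$ for all $n\ge j_0^2$.
\end{lemma}

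\begin{proof}
Choose $C_1$ with $2b(j)\le C_1a(3j)$ for all $j$, and $n_0$ with $2C_1a(j)^2\le a(3j)$ for $j\ge n_0$. Put $c_i=\max\{C_1a(3^ij_0),\frac12\,4^{-2^i}\}$. Both $c_i^2$ and $b(3^ij_0)$ are at most $c_{i+1}/2$, so $u_{3^ij_0}\le c_i$ by induction. If $3^ij_0\le n<3^{i+1}j_0$ and $n\ge j_0^2$, then $2^{i+1}\ge n^{1/4}$. Hence $u_n\le C_1a(\lceil n/3\rceil)+2^{-n^{1/4}}\le Ca(n)$.
\end{proof}

We can now prove (b). We may assume $\alpha_\X(n)=O(a(n))$. Let $\Gamma$ be the complement of the set of atoms of $X_0$, and let $V_t=X_\tau$, where $\tau\le t$ is the last time with $X_\tau\in\Gamma$. This time exists by ergodicity, and $V_0$ has no atoms. Lemma \ref{rec} with $b=\alpha_\X$ gives $u_n:=P(X_1,\dots,X_n\notin\Gamma)=O(a(n))$. Outside the event $\{X_{n+1},\dots,X_{2n}\notin\Gamma\}$, the sequence $(X_t,V_t)_{t\ge2n}$ is a function of $(X_t)_{t>n}$. The lift of Lemma \ref{red} therefore satisfies
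$$\alpha_\U(2n)\le\alpha_\X(n)+2u_n,\quad \beta_\U(2n)\le\beta_\X(n)+2u_n,\quad \varphi_\U(2n)\le2\varphi_\X(n)+2u_n.$$
This proves (b), and for such laws the same lift satisfies (a).

\medskip
For the rest of the section assume $\beta(n):=\beta_\X(n)=O(a(n))$. Let $\xi_t\in\{0,1\}$ be a fixed function of $X_t$ which is not a.s.\ constant, and write $\xi(s,t]=(\xi_{s+1},\dots,\xi_t)$. The process $(\xi_t)$ has a trivial tail, so it is ergodic and has positive entropy.

\begin{lemma}\label{ent}
\begin{description}
\item[(i)] Let $q_n$ be the conditional law of $\xi(0,n]$ given $(X_t)_{t\notin(0,n]}$. Then $P\big(q_n(\xi(0,n])>e^{-n^{1/3}}\big)=O(a(n))$.
\item[(ii)] Let $\ell=\lceil(\log m)^2\rceil$. The probability that $\xi(0,m^{10}]$ has fewer than $m^3$ distinct subwords of length $\ell$ is $O(a(m^{10}))$.
\end{description}
\end{lemma}

\begin{proof}
(i) Let $\nu_j$ be the law of $\xi(0,j]$. Put $\delta=\frac12e^{-n^{1/3}}$, $r=\lfloor n/3\rfloor$ and $u_j=P(\nu_j(\xi(0,j])>\delta)$. A subword is at least as probable as the word containing it. So $u_j$ is nonincreasing, and the first and last thirds of a word show that $u_{3j}\le u_j^2+\beta(j)$. For large $n$ the Shannon--McMillan theorem gives $u_{\lfloor\sqrt r\rfloor}\le\frac18$. Thus $u_r=O(a(n))$ by Lemma \ref{rec}.

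Let $\omega=(X_t)_{t\notin(0,n]}$ and $W=\xi(r,2r]$. Three applications of the definition of $\beta$ show that the law of $(\omega,W)$ is within $3\beta(r)$ of the product of its marginals. The set
$$\{(\omega,w):\nu_r(w)\le\delta,\ P(W=w|\omega)>2\delta\}$$
has probability at least twice its product measure, hence at most $6\beta(r)$. Since $W$ is a subword of $\xi(0,n]$, the probability in (i) is at most $u_r+6\beta(r)$.

(ii) Let $u_j$ be the probability that $\xi(0,j]$ has fewer than $m^3$ distinct subwords of length $\ell$. Again $u_j$ is nonincreasing and $u_{3j}\le u_j^2+\beta(j)$. Put $j_0=\ell m^4$. Cutting into pieces of length $\ell$, we see that there are at most $2^{\ell m^3}m^{3m^4}=e^{o(j_0)}$ such words of length $j_0$. By the Shannon--McMillan theorem $u_{j_0}\le\frac18$ for large $m$. Also $j_0^2\le m^{10}$, so Lemma \ref{rec} applies.
\end{proof}

For permutations $\sigma_0,\sigma_1$ and a binary word $w=w_1\cdots w_n$ put $\sigma(w)=\sigma_{w_n}\cdots\sigma_{w_1}$.

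\begin{lemma}\label{perm}
Let $\sigma_0,\sigma_1$ be independent uniform permutations of $[D]$, where $D\ge4n$. Let $q$ be a measure on $\{0,1\}^n$ of total mass $|q|\le1$. The following hold with an absolute constant $C$.
\begin{description}
\item[(i)] If $q(w)\le\delta$ for all $w$, and $y$ is uniform on $[D]$ and independent of $(\sigma_0,\sigma_1)$, then
$$\mathbf E\sum_{s\in[D]}\Big|q\{w:\sigma(w)y=s\}-\frac{|q|}D\Big|\le(D\delta+Cn^4/D)^{1/2}.$$
\item[(ii)] Let $\sigma^0(w)$ be the operator $f\mapsto f\circ\sigma(w)$ on the functions on $[D]$ with sum zero. For fixed unitary $L\times L$ matrices $\rho(w)$ and $0<\epsilon<1$,
$$\mathbf P\Big(\Big\|\sum_wq(w)\rho(w)\otimes\sigma^0(w)\Big\|>(n+1)\|q\|_2+\epsilon\Big)\le\frac{CLn^8}{D\epsilon^9}.$$
\end{description}
\end{lemma}

\begin{proof}
(i) By the Cauchy--Schwarz inequality the square of the left side is at most
$$D\sum_{w,w'}q(w)q(w')\,\mathbf P(\sigma(w)y=\sigma(w')y)-|q|^2.$$
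The diagonal contributes at most $D\delta$. It remains to bound the probability by $1/D+Cn^4/D^2$ for $w\ne w'$. We follow \cite{BS}.

This probability is the expected proportion of fixed points of $\sigma(w')^{-1}\sigma(w)$. Cancellation and conjugation turn this word into a cyclically reduced word $v$ consisting of a run of $j$ generators and a run of $j$ inverses, $1\le j\le n$. Such a word is not a proper power. Follow the trajectory of $y$ along $v$, revealing values of the permutations only when they are needed. Given the history, a newly revealed value equals any given point with probability at most $1/(D-2n)$. Call a step a coincidence if it uses a newly revealed value and ends at a point already visited. Two or more coincidences occur with probability at most $Cn^4/D^2$.

If there is at most one coincidence, the revealed edges form a connected graph with at most one cycle. A closed trajectory does not backtrack, even cyclically, so it runs around this cycle. It does so only once, since $v$ is not a proper power. Its last step therefore uses a newly revealed value and ends at $y$. This has probability at most $1/(D-2n)\le1/D+4n/D^2$.

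(ii) Let $\lambda$ be the regular representation of the free group on two generators. We use the following consequence of \cite[Theorem 3.9]{CGTV}. Let $Q$ be a self-adjoint polynomial of degree $n$ in two variables and their adjoints, with $L\times L$ matrix coefficients, whose norm is at most $1$ at every pair of unitaries. Then its norm at the two random permutations, restricted to the functions with sum zero, exceeds its norm under $\lambda$ by more than $\epsilon$ with probability at most $C(L/D)(n/\epsilon)^8\log(e/\epsilon)$. Passing to $\left(\begin{smallmatrix}0&Q\\Q^*&0\end{smallmatrix}\right)$ removes the assumption of self-adjointness.

In our case the words $w$ are distinct group elements of length $n$, and
$$\Big\|\sum_wq(w)\rho(w)\otimes\lambda(w)\Big\|\le\Big\|\sum_wq(w)\lambda(w)\Big\|\le(n+1)\|q\|_2.$$
The first inequality follows by taking pointwise norms of vector-valued functions on the group. The second is Haagerup's inequality \cite[Lemma 1.4]{Ha}.
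\end{proof}

We now construct the automata. Fix a positive integer $p$ with $\sum_n n^{-p}/a(n)<\infty$. Choose integers $100\le m_1<m_2<\cdots$ and put
$$\ell_k=\lceil(\log m_k)^2\rceil,\quad T_k=m_k^{10},\quad D_k=T_k^{2p+4},\quad L_k=D_1\cdots D_{k-1}.$$
We let $m_k$ grow so fast that
\begin{equation}\label{growth}
L_k\le\log m_k,\qquad a(m_{k+1})\le\tfrac12a(m_k).
\end{equation}
A \emph{code} $\theta$ consists of the following data for each level $k\ge1$: a set $M_k\subset\{0,1\}^{\ell_k}$, two permutations $\sigma_{k,0},\sigma_{k,1}$ of $[D_k]$, and a point $z_k\in[D_k]$. Call $t$ a \emph{$k$-marker} if $\xi(t-\ell_k,t]\in M_k$. Define
$$Y_t^k=\begin{cases}\sigma_k(\xi(\tau,t])\,z_k&\text{if $\tau$ is the last $k$-marker in }(t-4T_k,t],\\ z_k&\text{if this interval contains no $k$-marker.}\end{cases}$$
Thus $Y_t^k$ is a function of $\xi(t-5T_k,t]$. We shall apply Lemma \ref{red} to $Y_t=(Y_t^k)_{k\ge1}$.

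Choose the code at random, independently of $\X$. Each word is put in $M_k$ with probability $m_k^{-2}$, the permutations and the points $z_k$ are uniform, and all these choices are independent. We write $\mathbf P,\mathbf E$ for the law of the code, and $P,E$ for probabilities and expectations with the code fixed. Because $z_k$ is uniform,
\begin{equation}\label{unif}
\text{for a fixed path and fixed $M_k$, $Y_t^k$ is uniform and independent of $(\sigma_{k,0},\sigma_{k,1})$.}
\end{equation}
Call a sequence $e_n(\theta)\ge0$ \emph{negligible} if, for large $n$,
$$e_n(\theta)\le Ca(n)+e_n'(\theta),\qquad e_n'\ge0,\quad \mathbf Ee_n'\le Cn^{-p},$$
with $C$ independent of $n$ and $\theta$. Then $\sum e_n'/a(n)<\infty$ a.s., so $e_n(\theta)=O(a(n))$ for almost every code.

Let $n$ be large. Call the level $k$ \emph{short} if $T_k<n$, \emph{long} if $m_k>n^{10p+15}$, and \emph{medium} otherwise. By (\ref{growth}) there is at most one medium level, and
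\begin{equation}\label{sums}
\sum_{k\ \rm long}a(m_k)\le2a(n),\qquad\sum_{k\ \rm long}\frac{\log m_k}{m_k}=O(n^{-p}).
\end{equation}
Denote the medium level by $j$ and put $D=D_j$ and $Z=Y^j_{n+\ell_j}$. Then $n^{2p+4}\le D\le n^C$ and $\ell_j\le n/2$. If there is no medium level, put $D=Z=1$. In both cases $D\le L_k$ for long $k$. Further let
$$X^+=(X_t)_{t>n},\quad W=\xi(0,n],\quad S=(Y_0^k)_{k\ \rm long},\quad\mathcal O=\sigma(X_t:t\notin(0,n]).$$
Let $\mu$ be the uniform product measure on $\prod_{k\ \rm long}[D_k]$, and let $\sigma(w)$ act on this product by $\sigma_k(w)$ in the coordinate $k$.

Let $G$ be the event that both of the following hold:
\begin{itemize}
\item for every $k$ which is not short, each of $(-T_k,0]$ and $(n+\ell_k,n+\ell_k+T_k]$ contains a $k$-marker;
\item for every long $k$, the interval $(-m_k,m_k]$ contains no $k$-marker.
\end{itemize}

\begin{lemma}\label{good}
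The sum of the probabilities that the individual requirements of $G$ fail is negligible. On $G$, the sequence $(X_t,Y_t)_{t\ge6n}$ coincides with a measurable function of $(X^+,Z,\sigma(W)S)$.
\end{lemma}

\begin{proof}
By Lemma \ref{ent}(ii), a given interval of length $T_k$ shows at least $m_k^3$ distinct words of length $\ell_k$, except on an event of probability $O(a(T_k))$ which does not depend on the code. If it does, the $\mathbf P$-probability that none of these words is in $M_k$ is at most $e^{-m_k}$. The $\mathbf P$-probability of a $k$-marker in $(-m_k,m_k]$ is at most $2/m_k$. The first claim follows from (\ref{sums}) and $T_j\ge n$.

For short $k$ and $t\ge6n$, the variable $Y_t^k$ is a function of $X^+$. For any other $k$ let $\tau$ be the first $k$-marker after $n+\ell_k$. Then $X^+$ determines $\tau$ and all $Y_t^k$ with $t\ge\tau$. On $G$ we have $\tau\le3T_k$, so the first case in the definition of $Y_t^k$ applies for $0\le t\le\tau$. Hence $Y_t^k=\sigma_{k,\xi_t}Y_{t-1}^k$ whenever $0<t<\tau$ and $t$ is not a $k$-marker. For $k=j$ this gives the remaining values from $Z$ and $X^+$. For long $k$ we have $n+\ell_k\le m_k$, so there is no $k$-marker in $(0,\tau)$. Then $Y_n^k=\sigma_k(W)Y_0^k$, and this value and $X^+$ give the rest.
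\end{proof}

The state $S$ is a function of the past, and the conditional law $q=q_n$ of $W$ given $\mathcal O$ depends on the past too. To separate them we replace $q$ by a finite sample. Put $r=D^2n^{2p+2}$. On an enlarged space, and independently of the code, let $W_1,\dots,W_r$ be conditionally independent given $\X$, each with law $q$. These variables serve only in the estimates. If $q(W_i)\le1/r$, let $Z_i$ be the value which $Z$ takes when $\xi(0,n]$ is replaced by $W_i$. Otherwise let $Z_i=0$. The record $R=(W_i,Z_i)_{i\le r}$ does not involve the long levels of the code.

\begin{lemma}\label{seed}
Let $\eta_n$ be the distance of the law of $(X^+,R,S)$ from the product of the law of $(X^+,R)$ with $\mu$. Then $\eta_n$ is negligible.
\end{lemma}

\begin{proof}
For long $k$ put $H=(R,(Y_0^i)_{i<k})$. Let $\eta_{n,k}$ be the distance of the law of $(X^+,H,Y_0^k)$ from the product of the law of $(X^+,H)$ with the uniform law on $[D_k]$. Replacing one coordinate at a time and approximating by cylinder sets gives $\eta_n\le\sum_{k\ \rm long}\eta_{n,k}$.

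Fix $k$ and write $m=m_k$ and $W'=\xi(-m,0]$. We have $Y_0^k=\sigma_k(W')Y_{-m}^k$ unless a requirement of $G$ at level $k$ fails. By Lemma \ref{good} we may replace $Y_0^k$ by this expression in each $\eta_{n,k}$, at a negligible total cost.

The variable $H$ takes at most $K=(2^n(D+1))^rL_k$ values, and for large $n$
$$\log K\le r(n+D)+L_k\le3L_k^3n^{2p+3}\le3m^{1/5}(\log m)^3\le m^{1/4}.$$
Let $\mathcal O'=\sigma(X_t:t\notin(-m,0])$. Let $q'$ be the conditional law of $W'$ given $\mathcal O'$, and $q''$ its conditional law given $\mathcal O'$ and $H$. On $\{H=h\}$ we have $q''\le q'/P(H=h|\mathcal O')$. At $h=H$ the denominator is at least $1/(Km)$, except with probability at most $1/m$. So Lemma \ref{ent}(i) gives, for every code,
$$P(q''(W')>\delta)\le Ca(m)+1/m,\qquad\text{where }\delta=Kme^{-m^{1/3}}.$$
Let $\tilde q$ be the restriction of $q''$ to the words of mass at most $\delta$. Since $X^+$ and $Y_{-m}^k$ are $\mathcal O'$-measurable, the distance to be estimated is at most
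$$Ca(m)+\frac Cm+E\sum_s\Big|\tilde q\{w:\sigma_k(w)Y_{-m}^k=s\}-\frac{|\tilde q|}{D_k}\Big|.$$
The measure $\tilde q$ does not involve level $k$ of the code. By (\ref{unif}) and Lemma \ref{perm}(i), the $\mathbf E$-mean of the last term is at most $(D_k\delta+Cm^4/D_k)^{1/2}\le1/m$. Summing with (\ref{sums}) proves the lemma.
\end{proof}

\begin{lemma}\label{long}
For measurable $g$ with values in $[0,1]$ put $g_1(x,z)=\int g(x,z,s)\,d\mu(s)$. Then
$$\sup_g\ E\Big|E\big(g(X^+,Z,\sigma(W)S)-g_1(X^+,Z)\,\big|\,\mathcal O\big)\Big|$$
is negligible.
\end{lemma}

\begin{proof}
Put $g_0=g-g_1$ and $g_0(x,0,s)=0$. Given $\mathcal O$, the variables $g_0(X^+,Z_i,\sigma(W_i)S)$ are independent, identically distributed and bounded by $1$. Their mean differs from the conditional expectation in the lemma by at most $q\{w:q(w)>1/r\}$. As $r\le n^C$, this has expectation $O(a(n))$ by Lemma \ref{ent}(i). So it suffices to bound
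$$r^{-1/2}+E\Big|\frac1r\sum_ig_0(X^+,Z_i,\sigma(W_i)S)\Big|,$$
where $r^{-1/2}\le n^{-p}$. For $z\in[D]$ let $\nu_z(w)=\frac1r\#\{i:(W_i,Z_i)=(w,z)\}$. Define $Q_zf=\sum_w\nu_z(w)f\circ\sigma(w)$ on the space $L^2_0(\mu)$ of functions with mean zero. At the cost of $\eta_n$ we may treat $S$ as independent of $(X^+,R)$ with law $\mu$. Each $g_0(x,z,\cdot)$ lies in the unit ball of $L^2_0(\mu)$. Hence the last expectation is at most
$$\eta_n+\sum_{z\in[D]}E\|Q_z\|,$$
which does not depend on $g$.

The space $L^2_0(\mu)$ is the orthogonal sum, over long $k$, of the invariant subspaces
$$L^2\Big(\prod_{i<k,\ i\ \rm long}[D_i]\Big)\otimes L^2_0([D_k]).$$
Fix $R$ and the levels below $k$. On this subspace $Q_z$ has the form in Lemma \ref{perm}(ii), with $L\le L_k$. Take $\epsilon=1/m_k$. The exceptional probability is at most $CL_kn^8m_k^9/D_k\le C/m_k$. Since $\|Q_z\|\le1$ always, the mean of $\|Q_z\|$ over the long levels of the code is at most
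$$(n+1)\|\nu_z\|_2+C\sum_{k\ \rm long}m_k^{-1}.$$
For $i\ne i'$ we have $P(W_i=W_{i'},Z_i\ne0)\le1/r$, so $E\|\nu_z\|_2^2\le2/r$. Using $D\le\log m_k$ and (\ref{sums}), we obtain
$$\mathbf E\sum_zE\|Q_z\|\le D(n+1)\sqrt{2/r}+CD\sum_{k\ \rm long}m_k^{-1}=O(n^{-p}).$$
Together with Lemma \ref{seed} this proves the claim.
\end{proof}

\begin{lemma}\label{alpha}
The strong mixing coefficient of $(X_t,Y_t)_{t\in\mathbb Z}$ at lag $7n$ is negligible.
\end{lemma}

\begin{proof}
This process has the same past $\sigma$-fields as $\X$. Let $A\in\sigma(X_t:t\le-n)\subset\mathcal O$ and $B\in\sigma((X_t,Y_t):t\ge6n)$. All error bounds below are uniform in $A$ and $B$. By Lemmas \ref{good} and \ref{long}, $\Cov(\mathbb I_A,\mathbb I_B)$ differs negligibly from $\Cov(\mathbb I_A,g_1(X^+,Z))$ for some $g_1$ with values in $[0,1]$. If there is no medium level, the latter has modulus at most $\alpha_\X(n)$ and we are done.

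Otherwise let $N$ be the event that $(0,n+\ell_j]$ contains no $j$-marker, and put $g_2(x)=D^{-1}\sum_zg_1(x,z)$. On $N\cap G$,
$$Z=\sigma_j(\xi(n,n+\ell_j])\,\sigma_j(W)\,Y_0^j,$$
where the first permutation and $Y_0^j$ are $\mathcal O$-measurable. Let $\tilde q$ be the restriction of $q$ to those words $w$ with $q(w)\le e^{-n^{1/3}}$ for which $N$ occurs when $W=w$. It depends only on $\mathcal O$ and $M_j$. By Lemma \ref{ent}(i),
\begin{multline*}
E\big|E\big(\mathbb I_N(g_1(X^+,Z)-g_2(X^+))\,\big|\,\mathcal O\big)\big|\\
\le P(G^c)+Ca(n)+E\sum_s\Big|\tilde q\{w:\sigma_j(w)Y_0^j=s\}-\frac{|\tilde q|}D\Big|.
\end{multline*}
By (\ref{unif}) and Lemma \ref{perm}(i), the last term has $\mathbf E$-mean at most $(De^{-n^{1/3}}+Cn^4/D)^{1/2}=O(n^{-p})$. So at a negligible cost we may replace $g_1(X^+,Z)$ by
$$g_3=\mathbb I_Ng_2(X^+)+\mathbb I_{N^c}g_1(X^+,Z).$$
Both the event $N$ and the value of $Z$ on $N^c$ are determined by $\xi(-\ell_j,n+\ell_j]$. Hence $g_3$ is a function of $(X_t)_{t>-n/2}$ with values in $[0,1]$, and $|\Cov(\mathbb I_A,g_3)|\le\alpha_\X(\lfloor n/2\rfloor)=O(a(n))$.
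\end{proof}

To finish the proof, fix a code for which the quantities in Lemmas \ref{seed} and \ref{alpha} are $O(a(n))$. Since $\mu$ has no atoms, an atom of $Y_0$ would have mass at most $\eta_n$ for all large $n$. So $Y_0$ is nonatomic. Lemma \ref{red} gives a causal lift with $\alpha_\U(7n)=O(a(n))$, and (a) follows because $\alpha_\U$ is monotone and $a$ is admissible.\qed

\begin{remark}
The law of the code depends only on the sequence $a(n)$, and each $Y^k$ is a sliding block code of $(\xi_t)$. Apart from the choice of $\xi_t$, the law of $\X$ enters only through the exceptional null set of codes and the transformation in Lemma \ref{red}.
\end{remark}

\section{The proof of Theorem \ref{sharp}}

Part (a) is a short entropy estimate. Its first half is probably folklore, and its second half is an analogue of the Alon--Boppana bound for expanders.

Divide $]0,1[$ into $J$ equal intervals. Let $p_i$ be the conditional probability that $U_n^{(1)}$ lies in the $i$-th one, given $\mathcal A=\sigma(U_t:t\le0)$, and put $H=-\sum p_i\log p_i$. The process of interval numbers has entropy at most $h$, so $EH\le nh$. The set $\{(\omega,i):p_i(\omega)>J^{-1/2}\}$ has product measure at most $J^{-1/2}$. By Markov's inequality it has joint measure at least $1-2nh/\log J$. Letting $J\to\infty$ gives $\beta_\U(n)=\varphi_\U(n)=1$.

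By Jensen's inequality $E\|p\|_2\ge Ee^{-H/2}\ge e^{-nh/2}$. Khintchine's inequality, averaged over $\omega$, provides fixed signs $\epsilon_i$ with
$$E\Big|\sum_i\epsilon_i(p_i-1/J)\Big|\ge3^{-1/2}\big(e^{-nh/2}-J^{-1/2}\big).$$
The left side is $2E|P(B|\mathcal A)-P(B)|\le4\alpha_\U(n)$, where $B$ is the event that $U_n^{(1)}$ lies in an interval with positive sign. Let $J\to\infty$ and note that $4\sqrt3<7$.

\medskip
For (b) we build a process which ties every candidate for a digit of $U_t$ to a pair of correlated signs, one stored in the remote past and one in the remote future. Storing checks at distant times is familiar from bilaterally deterministic processes (cf.\ \cite{BDS}). The notation is independent of Section 3, except for $\xi(s,t]$.

Let $\xi_t$ be fair bits and let $N_t\ge0$ be integers with $P(N_t\ge i)=2^{-i}$, all independent. For $i\ge1$ call $t$ an \emph{$i$-marker} if $N_t\ge i$. An \emph{$i$-block} is an interval $(m,m']$ between consecutive $i$-markers. An \emph{$i$-table} assigns a sign $\pm1$ to each pair $(w,s)$, where $w$ is a binary word of length at most $4^i$ and $s\in[i]$. Each $i$-block will have two $i$-tables: a left table $A$, stored at time $m$, and a right table $B$, stored at time $m'$. The symbol $X_t$ consists of $\xi_t$, $N_t$ and the $2N_t$ tables stored at $t$. It lies in a fixed countable alphabet $\mathbb A$, which we identify with $\mathbb N$.

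Let $\G_i$ be generated by all $\xi_t$, all $N_t$ and all tables of level at most $i$. Let $\G_i^{\le t}$ and $\G_i^{>t}$ be generated by those of these data which are stored at times $\le t$ and $>t$.

Consider the triples $(n,r,\psi)$, where $n,r\ge1$ and $\psi:\mathbb A^{2r+1}\to\{1,2,\dots\}$ equals $1$ off a finite set. There are countably many. List them as $(n_i,r_i,\psi_i)_{i\ge1}$, each infinitely often and with $\psi_i\le i$. Put $S_t^i=\psi_i(X_{t-r_i},\dots,X_{t+r_i})$ if $[t-r_i,t+r_i]$ contains no $i$-marker, and $S_t^i=1$ otherwise. This variable is $\G_{i-1}$-measurable.

The tables are defined by induction on $i$. A time $t$ is \emph{active} in the $i$-block $(m,m']$ if $m'-m\le4^i$, $m<t-r_i$, $t+n_i+r_i<m'$, and at least one of the following holds:
\begin{align}
P(S_t^i=s\,|\,\G_{i-1}^{\le t+n_i})&\le2^{-n_i}\quad\text{at }s=S_t^i,\label{L}\\
P(S_{t+n_i}^i=s\,|\,\G_{i-1}^{>t})&\le2^{-n_i}\quad\text{at }s=S_{t+n_i}^i.\label{R}
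\end{align}
An active time \emph{links} the two entries
$$A(\xi(m,t],S_t^i)\qquad\text{and}\qquad B(\xi(t+n_i,m'],S^i_{t+n_i}).$$
Different times use different entries, because the lengths of the words differ. Given $\G_{i-1}$, let all entries of level $i$ be fair signs and let each linked pair have correlation $\frac12$. The linked pairs and the unlinked entries are taken conditionally independent. The resulting process is stationary.

The \emph{content} of an $i$-block $(m,m']$ consists of $\xi(m,m']$, the $N_t$ with $m<t<m'$, and the tables of the blocks of lower level inside it. Suppose that at each level below $i$ the links of a block depend only on its content. Then, given the positions of the $i$-markers and the values of $N$ there, the contents of the $i$-blocks are independent, with laws depending only on their lengths. So the lower levels regenerate at the $i$-markers. For the times $t$ in question, the conditional probabilities in (\ref{L}) and (\ref{R}) therefore depend only on the content of the block, and so do the links of level $i$. By induction this holds at every level.

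Moreover, a single table of level $i$ is conditionally uniform given $\G_{i-1}$. It follows that
\begin{equation}\label{local}
\text{if $f$ is $\G_i^{\le t}$-measurable, then $E(f|\G_{i-1})$ is $\G_{i-1}^{\le t}$-measurable,}
\end{equation}
and likewise with $>t$ in place of $\le t$. Iterating down to level $0$, we see that $\G_i^{\le t}$ is independent of $(\xi_s)_{s>t}$ and that $\G_i^{>t}$ is independent of $(\xi_s)_{s\le t}$.

\begin{lemma}
For all $n\ge1$ we have $\alpha_\X(3n+1)\le2^{-n/2}$.
\end{lemma}

\begin{proof}
Let $f$ and $g$ be square integrable and measurable with respect to $\G_k^{\le0}$ and $\G_k^{>3n}$, for some $k$. By approximation it suffices to prove $|\Cov(f,g)|\le2^{-n/2}\|f\|_2\|g\|_2$. Put $f_i=E(f|\G_i)-E(f|\G_{i-1})$ and define $g_i$ likewise. By (\ref{local}), $f_i$ is $\G_i^{\le0}$-measurable, $g_i$ is $\G_i^{>3n}$-measurable, and $E(f|\G_0)$ is independent of $E(g|\G_0)$. So $\Cov(f,g)=\sum_{i\ge1}Ef_ig_i$, and by orthogonality it is enough to show
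\begin{equation}\label{level}
|Ef_ig_i|\le2^{-n/2}\|f_i\|_2\|g_i\|_2.
\end{equation}
Let $A$ be the left $i$-table at the last $i$-marker $m\le0$, and $B$ the right $i$-table at the first $i$-marker $m'>3n$. For a set $K$ of table indices put
$$\hat f(K)=E\Big(f_i\prod_{e\in K}A(e)\,\Big|\,\G_{i-1}\Big),\qquad\hat g(K)=E\Big(g_i\prod_{e\in K}B(e)\,\Big|\,\G_{i-1}\Big).$$
These are $\G_{i-1}^{\le0}$- and $\G_{i-1}^{>3n}$-measurable, and they vanish for $K=\emptyset$. Bessel's inequality gives $\sum_KE\hat f(K)^2\le\|f_i\|_2^2$, and similarly for $g$. Given $\G_{i-1}$, the functions $f_i$ and $g_i$ depend on each other only through the links between $A$ and $B$. Hence
$$E(f_ig_i|\G_{i-1})=\sum_I2^{-|I|}\hat f(K_I)\hat g(K_I').$$
Here $I$ runs over the nonempty sets of active times in $(m,m']$, and $K_I,K_I'$ are the sets of indices which they link. The sum is empty if $(m,m']$ is not an $i$-block. The maps $I\mapsto K_I$ and $I\mapsto K_I'$ are injective.

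Let $t=\min I$. Call $I$ \emph{central} if $t<n$ and $t+n_i>2n$; this forces $n_i>n$. Call $I$ \emph{left} if $t\ge n$, or if $I$ is central and (\ref{L}) holds at $t$. Call $I$ \emph{right} if $t+n_i\le2n$, or if $I$ is central and (\ref{R}) holds at $t$. Every $I$ is left or right.

Fix $K$, and consider the event that $K=K_I$ for a left set $I$. The time $t$ must be $m$ plus the length of the shortest word in $K$, so it is $\G_{i-1}^{\le0}$-measurable. If $t\ge n$, the event prescribes $\xi(0,n]$. Otherwise it prescribes a value of $S_t^i$ satisfying (\ref{L}), with $t+n_i>0$ and $n_i>n$. In both cases its conditional probability given $\G_{i-1}^{\le0}$ is at most $2^{-n}$. Therefore
$$E\sum_{I\ \rm left}\hat f(K_I)^2\le2^{-n}\|f_i\|_2^2.$$
In the same way, $K_I'$ and $m'$ determine $t$ through the longest word. For a right set they prescribe either $\xi(2n,3n]$, or a value of $S^i_{t+n_i}$ satisfying (\ref{R}) with $t<3n$ and $n_i>n$. Conditioning on $\G_{i-1}^{>3n}$ gives
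$$E\sum_{I\ \rm right}\hat g(K_I')^2\le2^{-n}\|g_i\|_2^2.$$
Apply the Cauchy--Schwarz inequality to the left and the right sets separately. Since $2^{-|I|}\le\frac12$, we obtain (\ref{level}).
\end{proof}

\begin{lemma}\label{atoms}
Let $V$ be a real function of $\X$ with a continuous distribution. Let $\Lambda_-$ be the event that $V$ is an atom of its conditional law given $(X_t)_{t\le0}$, and define $\Lambda_+$ likewise with $(X_t)_{t>0}$. Then $P(\Lambda_-\cap\Lambda_+)=0$.
\end{lemma}

\begin{proof}
Suppose that two families of fair signs form independent pairs of correlation $\frac12$. Bonami's inequality, in its two-function form (see \cite[Chapters 9 and 10]{OD}), states that $Efg\le\|f\|_{3/2}\|g\|_{3/2}$ for functions $f$ of the first family and $g$ of the second. Let $f,g\ge0$ be bounded and measurable with respect to $\G_i^{\le0}$ and $\G_i^{>0}$. After averaging out the entries which are not linked across time $0$, we get
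$$E(fg|\G_{i-1})\le E(f^{3/2}|\G_{i-1})^{2/3}\,E(g^{3/2}|\G_{i-1})^{2/3}.$$
By (\ref{local}) this can be iterated down to level $0$, where past and future are independent. By approximation,
$$P(A\cap B)\le P(A)^{2/3}P(B)^{2/3}\qquad\big(A\in\sigma(X_t:t\le0),\ B\in\sigma(X_t:t>0)\big).$$

The atoms of a conditional law can be enumerated measurably. So it suffices to prove $P(V=V'=V'')=0$ for a function $V'$ of the past and a function $V''$ of the future. Almost surely $V$ avoids the countable set of atoms of $V'$. Partition the complement of this set into finitely many Borel sets $\Delta$ with $P(V'\in\Delta)\le\delta$. By H\"older's inequality,
$$P(V=V'=V'')\le\sum_\Delta P(V'\in\Delta)^{2/3}P(V''\in\Delta)^{2/3}\le\delta^{1/3}.$$
Let $\delta\to0$.
\end{proof}

\begin{lemma}
Every invertible lift of $\X$ satisfies $\alpha_\U(n)\ge\frac1{16}$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{atoms} to $V=U_0$, and suppose first that $P(\Lambda_-)\le\frac12$. Conditioning on a further countably valued variable creates no new atoms. So, almost surely off $\Lambda_-$, the value $U_0$ is not an atom of its conditional law given $\mathcal A=\sigma(X_t:t\le n)$.

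Let $\epsilon>0$, and let $\kappa(u)\in[J]$ be the number of the interval containing $u$ when $]0,1[$ is divided into $J$ equal parts. For large $J$, with probability at least $\frac12-\epsilon$,
$$P(\kappa(U_0)=s\,|\,\mathcal A)\le2^{-n-1}\quad\text{at }s=\kappa(U_0).$$
Since $U_0$ is a function of $\X$, there is a listed triple $(n,r,\psi)$ with
$$P\big(\psi(X_{-r},\dots,X_r)\ne\kappa(U_0)\big)<\epsilon':=2^{-n-3}\epsilon.$$
Let $i$ be a large index at which this triple occurs. Then $P(S_t^i\ne\kappa(U_t))<\epsilon'$ for all $t$. By martingale convergence, for large $i$ also
$$E\sum_s\big|P(S_0^i=s|\G_{i-1}^{\le n})-P(\kappa(U_0)=s|\mathcal A)\big|<2\epsilon'.$$
By Markov's inequality, (\ref{L}) holds at $t=0$ with probability at least $\frac12-\frac32\epsilon-\epsilon'$. The requirements on the length and the ends of the block hold with probability tending to $1$ as $i\to\infty$. So for a large such $i\ge J$, the time $0$ is active with probability at least $\frac12-2\epsilon$. If instead $P(\Lambda_+)\le\frac12$, the same conclusion follows from (\ref{R}), by conditioning $U_n$ on $(X_t)_{t>0}$.

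Let $A$ be the left $i$-table at the last $i$-marker $m\le0$, and $B$ the right $i$-table at the first $i$-marker $m'>n$. Put
$$f=A(\xi(m,0],\kappa(U_0)),\qquad g=B(\xi(n,m'],\kappa(U_n)),$$
with the value $0$ when the word is too long. As $X_t=F^{-1}(U_t)$, these are functions of $(U_t)_{t\le0}$ and of $(U_t)_{t\ge n}$, bounded by $1$. Define $f'$ and $g'$ in the same way with $S_0^i$ and $S_n^i$ in place of $\kappa(U_0)$ and $\kappa(U_n)$. They differ from $f$ and $g$ with probability less than $\epsilon'$ each. The entry $f'$ is linked to $g'$ if $0$ is active, and is not linked at all otherwise. Hence $Ef'=0$ and $Ef'g'=\frac12P(0\text{ is active})\ge\frac14-\epsilon$. It follows that
$$4\alpha_\U(n)\ge\Cov(f,g)\ge\tfrac14-C\epsilon$$
with an absolute constant $C$. Let $\epsilon\to0$.
\end{proof}

This completes the proof of Theorem \ref{sharp}. The example has an infinite alphabet, and we do not know whether a finitely valued one exists.

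\end{document}
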